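# PLAUSIBLE OPTIMA FROM A SINGLE MAXIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Plumlee and Nelson (2018) that reduces plausible-optima screening of a Lipschitz function to a finite quadratic program. The constraints of the program say exactly that one function, the maximum of a constant and finitely many cones, takes the proposed values. The constant makes the candidate solution optimal by inspection. The construction is classical, places no condition on the feasible space, and proves the convex formulation when planes replace the cones. We also prove the statistical guarantees for a fixed design and independent replications with finite positive variances, assuming normality for the finite-sample guarantee. The consistency guarantee needs a strict inequality and a closedness condition, which holds for the unrestricted, Lipschitz and convex spaces.

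## 1 INTRODUCTION

A *plausible optimum* is a feasible solution that minimizes some function which has the assumed structure and fits the simulation output acceptably well. Plumlee and Nelson (2018), hereafter PN, introduced this notion to screen out solutions that have never been simulated. Deciding plausibility requires a search over a space of functions, so the method depends on reducing that search to a finite problem. We take the reduction for Lipschitz functions, their Theorem 5, as the main theorem. Apart from an immediate confidence bound, it is the one result that they prove.

The difficulty is to turn a feasible point of the finite problem into a Lipschitz function minimized at the candidate $x_0$. PN build an upper and a lower envelope and average them. To show that $x_0$ is still optimal, they introduce the active index of each envelope at every point and combine two inequalities involving these indices. We replace these steps with the function

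$$f(x)=\max\{m_0,\ m_1-c\|x-x_1\|,\ \ldots,\ m_K-c\|x-x_K\|\}.$$

The constraints state that $f(x_k)=m_k$ for $k=0,1,\ldots,K$, and the first entry states that $f\ge m_0$.

The ingredients are not new. Extending a Lipschitz function by a maximum of cones, and truncating it to respect a bound, go back to McShane (1934). Sullivan et al. (2013) use Lipschitz extension to obtain finite problems in uncertainty quantification. Interpolation by a maximum of planes is standard for convex functions (Boyd and Vandenberghe 2004, Section 6.5.5; Taylor et al. 2017). The closest antecedent is a lemma of Malherbe and Vayatis (2017) on noiseless optimization, discussed in Remark 1. Our contribution is to read all of PN's constraints as one interpolation condition, so that the same few lines prove their Lipschitz and convex theorems in full, without citing an extension theorem.

Sections 2 and 3 fix the setting, and Section 4 gives a small example. Section 5 treats the statistical guarantees. The main proof is in Section 6 and does not depend on Sections 4 and 5. Theorems are numbered as in PN.

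## 2 SETTING AND GOALS

Let $\mathscr X\subseteq\mathbb R^d$ be any feasible space, discrete or continuous. The unknown objective $\mu:\mathscr X\to\mathbb R$ is bounded and has a unique minimizer $x^\star$. We simulate the distinct solutions in $\mathsf X=\{x_1,\ldots,x_K\}\subseteq\mathscr X$. At $x_k$ we obtain $n_k\ge2$ i.i.d. replications with mean $\mu(x_k)$ and variance $\sigma_k^2\in(0,\infty)$, independently across $k$. Their sample mean and variance are $\widehat\mu_k$ and $\widehat\sigma_k^2$. In limits as $N=\sum_k n_k\to\infty$, the set $\mathsf X$ is fixed and every $n_k\to\infty$.

Structural information is a known space of functions $\mathscr M$ that contains $\mu$. The least informative is $\mathscr M_A$, the space of all real functions on $\mathscr X$. PN consider two others.

**Definition 1** Given $c>0$, we write $m\in\mathscr M_L$ if $|m(x)-m(x')|\le c\|x-x'\|$ for all $x,x'\in\mathscr X$.

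**Definition 2** We write $m\in\mathscr M_C$ if each $x\in\mathscr X$ has a vector $\xi(x)\in\mathbb R^d$ with $m(x')\ge m(x)+\xi(x)^\top(x'-x)$ for all $x'\in\mathscr X$.

The goal is a computable subset of $\mathscr X$ that retains $x^\star$ with probability at least $1-\alpha$, where $0<\alpha<1$, and discards poor solutions as $N$ grows.

**Remark 1** For exact evaluations of a Lipschitz function on a convex body, Malherbe and Vayatis (2017, Lemma 8) characterize the points that optimize some Lipschitz interpolant. In terms of minimization, their condition is

$$\max_k\{\mu(x_k)-c\|x_0-x_k\|\}\le\min_k\mu(x_k).$$

As we recall it, their proof truncates the envelope of cones at the best observed value, so the use of truncation to make a point optimal should be credited to them. On such domains their lemma and McShane's theorem together would yield Theorem 5. The proof below performs both steps at once, on any domain.

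PN's framework has since been extended by Eckman et al. (2022) and Keslin et al. (2024), and is surveyed by Zhao et al. (2025). We have not been able to compare our argument with the full texts of those papers. Our claim of greater simplicity is therefore checked only against PN's proof.

## 3 PLAUSIBLE OPTIMA

For $x_0\in\mathscr X$, let $\mathsf M(x_0)$ consist of the functions in $\mathscr M$ that are minimized at $x_0$, with ties allowed as in PN. The data bear on a function only through its values on $\mathsf X$, so we define

$$V(x_0)=\{(m(x_1),\ldots,m(x_K)) : m\in\mathsf M(x_0)\}\subseteq\mathbb R^K.$$

The standardized discrepancies of a vector $v$ and of the solution $x_0$ are

$$D(v)=\sum_{k=1}^K\frac{n_k}{\widehat\sigma_k^2}(v_k-\widehat\mu_k)^2
\qquad\text{and}\qquad
L(x_0)=\inf_{v\in V(x_0)}D(v),\tag{1}$$

with $\inf\emptyset=\infty$. Corollary 1 shows that the infimum is attained for our three spaces. The set of plausible optima is

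$$\mathscr S=\{x\in\mathscr X: L(x)\le q_N\},$$

where $q_N$ is the $1-\alpha$ quantile of a sum of independent $F_{1,n_k-1}$ variables, $k=1,\ldots,K$.

Formula (1) presumes that every $\widehat\sigma_k^2$ is positive, as do all statements about $L$ below. This event has probability one for normal outputs, and probability tending to one in general. When it fails, we set $\mathscr S=\mathscr X$.

## 4 ILLUSTRATION

Take $\mathscr X=[-5,5]$, $c=1$, $x_1=0$ and $x_2=2$. We ask where a Lipschitz function with the values $m_1=0$ and $m_2=1$ can be minimized. Hang a cone from each of the two values and lay a floor at height $m_0=0$. The maximum of the three pieces is

$$f(x)=\max\{0,\ -|x|,\ 1-|x-2|\}.$$

This function has the required values and is minimized wherever it meets the floor, which is at every $x_0\notin(1,3)$. For $x_0\in(1,3)$ the second cone lies above $m_1$. Every Lipschitz interpolant lies on or above that cone, so none is minimized there.

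For convex functions the cones become lines. For example, $\max\{0,\ x-1\}$ has the same two values and is minimized at every $x_0\le1$.

## 5 CONFIDENCE AND CONSISTENCY

This section is included for completeness, and we claim no simplification in it. The argument for Theorem 1 is PN's, and the limit arguments are standard. Write $u=(\mu(x_1),\ldots,\mu(x_K))$.

**Theorem 1** For normal outputs, $\mathbb P(x^\star\in\mathscr S)\ge1-\alpha$.

**Theorem 2** Without normality, $\liminf_{N\to\infty}\mathbb P(x^\star\in\mathscr S)\ge1-\alpha$.

*Proof of Theorems 1 and 2.* Since $u\in V(x^\star)$, we have $L(x^\star)\le D(u)$. For normal outputs the terms of $D(u)$ are independent $F_{1,n_k-1}$ variables, so $\mathbb P(D(u)\le q_N)=1-\alpha$.

In general, the central limit theorem and Slutsky's theorem give $D(u)\Rightarrow\chi^2_K$. Applied to normal outputs, this shows that $q_N$ converges to the $1-\alpha$ quantile of $\chi^2_K$, whose distribution function is continuous and strictly increasing on $[0,\infty)$. Hence $\mathbb P(D(u)\le q_N)\to1-\alpha$ in general. □

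The solutions that would remain plausible without simulation noise, and their worst optimality gap, are

$$\mathscr S_o=\{x\in\mathscr X:u\in V(x)\}\qquad\text{and}\qquad\varepsilon_o=\sup_{x\in\mathscr S_o}\mu(x)-\mu(x^\star).$$

Following Eckman et al. (2022), we express consistency through the set $\mathscr S_o$.

**Theorem 3** Suppose $V(x_0)$ is closed, as it is for $\mathscr M_A$, $\mathscr M_L$ and $\mathscr M_C$ by Corollary 1. If $x_0\notin\mathscr S_o$, and in particular if $\mu(x_0)>\mu(x^\star)+\varepsilon_o$, then $\mathbb P(x_0\in\mathscr S)\to0$.

*Proof of Theorem 3.* Because $u$ lies outside the closed set $V(x_0)$, there is a $\delta>0$ with $\|v-u\|_2\ge\delta$ for all $v\in V(x_0)$. By the law of large numbers, with probability tending to one we have $\|\widehat\mu-u\|_2\le\delta/2$ and $0<\widehat\sigma_k^2\le2\sigma_k^2$ for all $k$. On this event,

$$L(x_0)\ge\frac{\delta^2}{8}\min_k\frac{n_k}{\sigma_k^2}.$$

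The right side tends to infinity, while $q_N$ converges. □

**Remark 2** PN state Theorem 3 for $\mu(x_0)\ge\mu(x^\star)+\varepsilon_o$ and without closedness. Our version is narrower because it becomes false if either change is undone.

For the inequality, take $\mathscr X=\{0,1\}$, $\mu(x)=x$, $\mathsf X=\{0\}$ and $\mathscr M=\mathscr M_A$. Constant functions show that $V(1)=\mathbb R$. Thus $\varepsilon_o=1$, and the solution $1$ always belongs to $\mathscr S$ although its gap equals $\varepsilon_o$.

For closedness, take $\mathscr X=[-2,2]$, $\mu(x)=x^2$ and $\mathsf X=\{-1,1\}$. Let $\mathscr M$ consist of the parabolas $a(x-t)^2+b$ with $a>0$. Matching $u=(1,1)$ forces $t=0$, so $\mathscr S_o=\{0\}$ and $\varepsilon_o=0$. However, $a(x-2)^2+1$ lies in $\mathsf M(2)$, and its values on $\mathsf X$ tend to $u$ as $a\downarrow0$. Hence $L(2)\le D(u)$, and $\liminf\mathbb P(2\in\mathscr S)\ge1-\alpha$ although the gap at $2$ is $4$.

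## 6 COMPUTATIONAL METHODS

We now state PN's three finite formulations at their original strength. The space $\mathscr X$ is arbitrary, and $x_0\in\mathscr X$ may be simulated or unsimulated.

**Theorem 4** Let $\mathscr M=\mathscr M_A$. If $x_0\notin\mathsf X$, then $L(x_0)=0$. For $l=1,\ldots,K$, the value $L(x_l)$ is the minimum of $D(m_1,\ldots,m_K)$ subject to $m_l\le m_k$ for all $k$.

**Theorem 5 (Main theorem)** Let $\mathscr M=\mathscr M_L$. Then $L(x_0)$ is the optimal value of

$$\begin{aligned}
\min_{m_0,\ldots,m_K}\quad & D(m_1,\ldots,m_K)\\
\text{subject to}\quad & m_k-m_l\le c\|x_k-x_l\|, && k,l=1,\ldots,K,\\
& m_k-m_0\le c\|x_k-x_0\|, && k=1,\ldots,K,\\
& m_0\le m_k, && k=1,\ldots,K.
\end{aligned}\tag{2}$$

**Theorem 6** Let $\mathscr M=\mathscr M_C$. Then $L(x_0)$ is the optimal value of

$$\begin{aligned}
\min_{m_0,\ldots,m_K\in\mathbb R,\ \xi_1,\ldots,\xi_K\in\mathbb R^d}\quad & D(m_1,\ldots,m_K)\\
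\text{subject to}\quad & m_k-m_l\le \xi_k^\top(x_k-x_l), && k,l=1,\ldots,K,\\
& m_k-m_0\le \xi_k^\top(x_k-x_0), && k=1,\ldots,K,\\
& m_0\le m_k, && k=1,\ldots,K.
\end{aligned}\tag{3}$$

Each program has the same objective as (1). It therefore suffices to show that the vectors $(m_1,\ldots,m_K)$ it allows are exactly those in $V(x_0)$.

*Proof of Theorem 5.* If $m$ is $c$-Lipschitz and minimized at $x_0$, then its values $m_k=m(x_k)$, $k=0,\ldots,K$, satisfy the constraints of (2).

Conversely, given a feasible point of (2), set

$$g_0(x)=m_0,\qquad g_k(x)=m_k-c\|x-x_k\|\quad(k=1,\ldots,K),\qquad f=\max_{0\le k\le K}g_k.$$

The constraints say precisely that

$$g_k(x_l)\le m_l=g_l(x_l)\qquad\text{for all }k,l=0,\ldots,K,\tag{4}$$

that is, $f(x_l)=m_l$ for every $l$. Since $f\ge m_0=f(x_0)$, the solution $x_0$ minimizes $f$. Maximizing the triangle inequality $g_k(x)\le g_k(x')+c\|x-x'\|$ over $k$ shows that $f$ is $c$-Lipschitz. Hence $(m_1,\ldots,m_K)\in V(x_0)$. □

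*Proof of Theorem 6.* If $m\in\mathsf M(x_0)$, then $m_k=m(x_k)$ and $\xi_k=\xi(x_k)$ satisfy the constraints of (3).

Conversely, given a feasible point, put $\xi_0=0$ and $g_k(x)=m_k+\xi_k^\top(x-x_k)$ for $k=0,\ldots,K$. The constraints are again (4), so $f=\max_k g_k$ takes the values $m_l$ and is minimized at $x_0$. If $g_k$ attains the maximum at $x$, then $f(x')\ge g_k(x')=f(x)+\xi_k^\top(x'-x)$ for all $x'$. Thus $f\in\mathscr M_C$. □

*Proof of Theorem 4.* Given any $(m_1,\ldots,m_K)$, let $f$ equal $m_k$ at $x_k$ and $\min_k m_k$ off $\mathsf X$. Every $x_0\notin\mathsf X$ minimizes $f$, so $V(x_0)=\mathbb R^K$ and $L(x_0)=0$. If $m_l\le m_k$ for all $k$, then $x_l$ minimizes $f$ as well. Conversely, the values of any function minimized at $x_l$ satisfy these inequalities. □

**Corollary 1** For each of the three spaces, $V(x_0)$ is a nonempty closed polyhedron, and the optimal values in (1) and Theorems 4–6 are attained.

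*Proof.* By the proofs above, $V(x_0)$ is a coordinate projection of a set given by finitely many weak linear inequalities, and it contains zero. To project out one variable, keep the inequalities that omit it and require each of its lower bounds to be at most each of its upper bounds. This step, Fourier–Motzkin elimination, again leaves finitely many weak linear inequalities. Thus $V(x_0)$ is a closed polyhedron. The function $D$ is continuous with bounded sublevel sets, so it attains its minimum there. □

**Remark 3** Theorem 5, with its minimum attained, implies that $c$-Lipschitz data on a finite set extend to $\mathscr X$. To see this, use the data as the sample means and let $x_0$ be a point with the smallest value, so that (2) has optimal value zero. Any proof of the theorem therefore establishes this extension property. The proof above is the usual argument for that property alone, with one cone replaced by a constant.

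## 7 CONCLUDING REMARKS

The three families of constraints in PN's programs are the cases $k,l\ge1$, $l=0$ and $k=0$ of the single condition (4). Once they are read this way, the second envelope, the averaging and the comparison of active indices are no longer needed.

The argument applies to any space $\mathscr M$ closed under pairwise maxima. Numbers $m_0,\ldots,m_K$ are the values at $x_0,\ldots,x_K$ of a function in $\mathsf M(x_0)$ exactly when some $g_0\in\mathsf M(x_0)$ and $g_1,\ldots,g_K\in\mathscr M$ satisfy (4). For necessity, take every $g_k$ to be that function. For sufficiency, take $f=\max_k g_k$ and note that $f\ge g_0\ge g_0(x_0)=f(x_0)$. A finite program results whenever the pieces can be drawn from a finitely parameterized family. For instance, the pieces $m_k-c\|x-x_k\|^\beta$ with $0<\beta\le1$ and a constant floor give the Hölder formulation that PN anticipated.

## REFERENCES

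Boyd, S., and L. Vandenberghe. 2004. *Convex Optimization*. Cambridge: Cambridge University Press.

Eckman, D. J., M. Plumlee, and B. L. Nelson. 2022. "Plausible Screening Using Functional Properties for Simulations with Large Solution Spaces". *Operations Research* 70(6):3473–3489.

Keslin, G., D. W. Apley, and B. L. Nelson. 2024. "Plausible Inference with a Plausible Lipschitz Constant". In *Proceedings of the 2024 Winter Simulation Conference*, edited by H. Lam et al. Piscataway, NJ: IEEE.

Malherbe, C., and N. Vayatis. 2017. "Global Optimization of Lipschitz Functions". arXiv:1703.02628.

McShane, E. J. 1934. "Extension of Range of Functions". *Bulletin of the American Mathematical Society* 40(12):837–842.

Plumlee, M., and B. L. Nelson. 2018. "Plausible Optima". In *Proceedings of the 2018 Winter Simulation Conference*, edited by M. Rabe et al. Piscataway, NJ: IEEE.

Sullivan, T. J., M. McKerns, D. Meyer, F. Theil, H. Owhadi, and M. Ortiz. 2013. "Optimal Uncertainty Quantification for Legacy Data Observations of Lipschitz Functions". *ESAIM: Mathematical Modelling and Numerical Analysis* 47(6):1657–1689.

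Taylor, A. B., J. M. Hendrickx, and F. Glineur. 2017. "Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods". *Mathematical Programming* 161:307–345.

Zhao, J., G. Keslin, D. J. Eckman, and B. L. Nelson. 2025. "Methods of Plausible Inference: The Definitive Cookbook". In *Proceedings of the 2025 Winter Simulation Conference*, edited by E. Azar et al. Piscataway, NJ: IEEE.
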